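# Stratified Parameter Sets and Consistency of Statistical Models without Semicontinuity

Claude

*Autonomous unpublished manuscript*

We determine the compact metric spaces on which a Lipschitz condition on the densities forces maximum likelihood to be consistent. The models are dominated, identifiable and separable. Increments are measured in the Hellinger distance or, more generally, in $L^p$ of a control measure, where $1\le p<\infty$. When the log-likelihood ratio has an integrable upper envelope, the necessary and sufficient condition is that the space have finitely many strata, each of whose $p$-length grows at most polynomially towards the next. When no envelope is assumed and the $p$-th roots of the densities are Lipschitz in $L^p$, the condition is finite $p$-length. This is also the exact condition for upper semicontinuity to be automatic. For Hellinger-Lipschitz models with uniformly bounded densities on a finite measure space there is a dichotomy. Either the squared Hellinger error is almost surely $O(\log n/n)$ in all of them, or in one of them the estimator converges to the same point whatever the true parameter. The second case occurs on every space of positive two-dimensional Hausdorff measure.

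*AMS subject classifications.* Primary 62F12, 60G17. Secondary 28A20, 28A78.

*Key words and phrases:* Maximum likelihood, control measure, Hellinger distance, upper semicontinuity, sample boundedness, stratification.

## 1. Stratified parameter sets

Let $(\Theta,d)$ be a compact metric space of diameter at most $1$, with open balls $B(\theta,r)$, and let $(S,\mathcal A,\mu)$ be a $\sigma$-finite measure space. A *model* on $\Theta$ is a family of measurable functions $f_\theta:S\to[0,\infty)$ with $\int f_\theta\,d\mu\le1$, no two of which agree $\mu$-a.e. Mass less than one is allowed so that $\Theta$ may be a compactification. Every model is assumed *separable*: for some countable dense $D\subset\Theta$ we have

$$\sup_{\theta\in U}\prod_{i=1}^n f_\theta(s_i)=\sup_{\theta\in U\cap D}\prod_{i=1}^n f_\theta(s_i)\tag{1.1}$$

for all open $U$ and all $s_1,\dots,s_n\in S$. This holds, for instance, if $f_\theta(s)$ is lower semicontinuous in $\theta$. Without some such requirement the likelihood could be altered through null sets.

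A *true parameter* is a point $\theta_0$ for which $\pi=f_{\theta_0}\mu$ is a probability measure. Let $X_1,X_2,\dots$ be independent with law $\pi$, and put $R_n(\theta)=\prod_{i\le n}f_\theta(X_i)/f_{\theta_0}(X_i)$. The model is *consistent at* $\theta_0$ if

$$\limsup_{n\to\infty}\ \frac1n\log\sup_{d(\theta,\theta_0)\ge r}R_n(\theta)<0\quad\text{a.s. for every }r>0 .$$

It is *consistent* if this holds at all true parameters. A *near-maximizer* is an estimator whose likelihood is at least half the supremum. In a consistent model all near-maximizers converge a.s. to $\theta_0$.

Building on Wald [16] and Hoffmann-Jørgensen [6], Peskir [11] obtains consistency when the densities are conditionally compact in $L^0(\nu)$ for a *control measure* $\nu$. Two further hypotheses carry his proof. With $F=\sup_\theta f_\theta$, we use them in the forms

$$\int\log^+(F/f_{\theta_0})\,d\pi<\infty,\tag{E}$$

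$$\sup_{\eta\in B(\theta,r)}f_\eta\ \downarrow\ f_\theta\quad\nu\text{-a.e. as }r\downarrow0,\text{ for every }\theta.\tag{S}$$

Compactness concerns only the distances between densities, while (S) concerns their joint pointwise behaviour. We ask *how compact the set of densities must be for (S) to follow, and how compact it must be for (S) to be unnecessary.* The two questions have different answers.

To make them precise, fix $1\le p<\infty$. A model satisfies (C) if there are a probability measure $\nu$ dominating every $f_\theta\mu$ and a continuous strictly increasing $\varphi:[0,\infty]\to[0,1]$ such that

$$\|\varphi(f_\theta)-\varphi(f_\eta)\|_{L^p(\nu)}\le C\,d(\theta,\eta).\tag{C}$$

The densities then form a compact subset of $L^0(\nu)$. Conversely, a model which is compact in $L^0(\nu)$ satisfies (C) when $d$ is defined by the left side. We also consider

$$\|f_\theta^{1/p}-f_\eta^{1/p}\|_{L^p(\mu)}\le C\,d(\theta,\eta).\tag{H}$$

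For $p=1$ this bounds the total variation distance. For $p=2$ it bounds the Hellinger distance $H$, given by $H^2(\theta,\eta)=\frac12\int(\sqrt{f_\theta}-\sqrt{f_\eta})^2d\mu$. Condition (H) implies (C): take $\varphi(x)=x^{1/p}/(1+x^{1/p})$ and a probability measure $\nu$ equivalent to $\mu$ with bounded density.

Call $\psi:\Theta\to\mathbf R^k$ a *contraction* if $\sum_i|\psi_i(\theta)-\psi_i(\eta)|^p\le d(\theta,\eta)^p$. The *$p$-length* of $E\subset\Theta$ is

$$\ell(E)=\ell_p(E)=\sup\Big(\sum_{i=1}^k\big(\sup_E\psi_i-\inf_E\psi_i\big)^p\Big)^{1/p},$$

where the supremum is over all $k$ and all contractions, and $\ell(\emptyset)=0$. We say that $\Theta$ is *$p$-stratified* if there are closed sets $\Theta=K_0\supset K_1\supset\dots\supset K_m=\emptyset$ and constants $C,a$ such that

$$\ell(W_j(r))\le Cr^{-a},\qquad W_j(r)=\{x\in K_j: d(x,K_{j+1})>r\},\tag{1.2}$$

for $0<r\le1$ and $0\le j<m$. Here $d(x,\emptyset)=\infty$, so $m=1$ corresponds to finite $p$-length.

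Our main result is Theorem 8. It says that (C) forces (S) exactly when $\Theta$ has finite $p$-length, and that (C) and (E) force consistency exactly when $\Theta$ is $p$-stratified. Section 4 expresses both conditions through covering numbers, except at one critical dimension.

The known results closest to this are sufficient conditions. Le Cam [8] treats one-parameter families of finite Hellinger length. Ibragimov and Has'minskii [7, Ch. I] use increments of type (H) on subsets of $\mathbf R^k$, with a Hölder exponent exceeding $k/p$. The $p$-length is a form of the constant in the sample boundedness problem of Talagrand [14], and it is finite whenever $\sup_x\int_0^1\mathsf m(B(x,r))^{-1/p}dr<\infty$ for some probability measure $\mathsf m$, see Bednorz [2]. Thus all these conditions lead back to (S). Rates are usually derived from bracketing numbers, see [17], and these may be infinite in the models covered here.

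For empirical processes, Hahn [5] characterizes the $L^2$ moduli that force the central limit theorem in $C[0,1]$, and bounded $L^1$-Lipschitz processes on an interval are treated in [15, Sect. 2.11]. Dudley [3] shows that independent sets form a Donsker class exactly when some power of their variances is summable. His result is the prototype of our case $m=2$. The idea of testing several observations at once comes from there and from Talagrand [13].

Let $N(E,r)$ be the largest number of points of $E$ at mutual distances at least $r$. Put $\tau_{x,r}(\eta)=\min\{1,(2-d(\eta,x)/r)^+\}$. This function equals $1$ on $B(x,r)$ and vanishes off $B(x,2r)$. The letter $C$ denotes constants which may change from line to line. The upper bound in (iii) below is the classical chaining bound, see [12].

**Lemma 1.**

(i) *If $g$ is an $L$-Lipschitz map of $\Theta$ into an $L^p$-space, $E$ is countable and $o\in E$, then $\|\sup_{\eta\in E}|g_\eta-g_o|\,\|_p\le L\,\ell(E)$.*

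(ii) $\ell(E_1\cup\dots\cup E_k)\le\sum_j(\ell(E_j)+1)$.

(iii) *$N(E,r)\le1+(2\ell(E)/r)^p$ and $\ell(E)\le4\sum_{j\ge0}2^{-j}N(E,2^{-j})^{1/p}$.*

(iv) *If $v$ is an $L$-Lipschitz map into a normed space and $v_x=0$, then $\tau_{x,r}v$ is $3L$-Lipschitz. A finite sum of $L$-Lipschitz maps which are non-zero on disjoint sets is $2L$-Lipschitz.*

(v) *If $\Theta$ is $p$-stratified, there is an integer $a\ge1$ for which both (1.2) and $N(\Theta,r)\le Cr^{-a}$ hold for $0<r\le1$.*

**Proof.** (i) We may take $E$ finite. Partition the underlying space into sets $A_x$, $x\in E$, on which the maximum is attained at $x$. The functions $\psi_x(\eta)=L^{-1}\|(g_\eta-g_o)1_{A_x}\|_p$ form a contraction and vanish at $o$. Moreover $\sum_x\psi_x(x)^p=L^{-p}\|\max_E|g_\eta-g_o|\,\|_p^p$.

(ii) Discard empty sets and choose $o_j\in E_j$. The oscillation of $\psi_i$ on the union is at most the sum of its oscillations on the $E_j$, plus $\sum_{j<k}|\psi_i(o_j)-\psi_i(o_{j+1})|$. Apply Minkowski's inequality.

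(iii) If $x_1,\dots,x_k\in E$ are $r$-separated and $k\ge2$, the contraction $\psi_i=(r/2-d(\cdot,x_i))^+$ gives $\ell(E)\ge k^{1/p}r/2$. For the second bound let $\Gamma_j$, $j\ge-1$, be maximal $2^{-j}$-separated subsets of $E$, so that $\Gamma_{-1}$ is one point. Link each $x\in\Gamma_j$ to some $x'\in\Gamma_{j-1}$ within distance $2^{1-j}$. The oscillation of $\psi_i$ on $E$ is at most $2\sum_{j\ge0}\max_{x\in\Gamma_j}|\psi_i(x)-\psi_i(x')|$. As a vector in $i$, the $j$-th maximum has $p$-norm at most $2^{1-j}|\Gamma_j|^{1/p}$.

(iv) Write $\tau=\tau_{x,r}$. For $\eta\in B(x,2r)$ use $\tau(\theta)v_\theta-\tau(\eta)v_\eta=\tau(\theta)(v_\theta-v_\eta)+(\tau(\theta)-\tau(\eta))v_\eta$ and $\|v_\eta\|\le2rL$. If neither point lies in $B(x,2r)$ the difference is zero. In the second statement at most two terms contribute to an increment.

(v) We have $N(K_j,4r)\le N(K_{j+1},2r)+N(W_j(r),4r)$. Apply (iii) and downward induction on $j$. □

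## 2. Consistency theorem

On a stratified space (S) may fail at almost every observation. The next lemma shows that it cannot fail at many observations along the same sequence of parameters. For functions $g_\theta$ on $S$ write

$$\Delta_q(\eta,\gamma)(s_1,\dots,s_q)=\prod_{i=1}^q|g_\eta(s_i)-g_\gamma(s_i)|.$$

**Lemma 2.**

*Let $\Theta$ be $p$-stratified and let $L>0$. There are constants $q$ and $C$ with the following property. If $\nu$ is a probability measure and $g_\theta:S\to[0,1]$ are measurable functions with $\|g_\theta-g_\eta\|_{L^p(\nu)}\le L\,d(\theta,\eta)$, then*

$$\int\sup_{\eta\in E}\Delta_q(\eta,\theta)\,d\nu^q\le Cr\tag{2.1}$$

*for all $\theta\in\Theta$, all $r>0$ and all countable $E\subset B(\theta,r)$.*

**Proof.** Dividing $g$ by $\max(1,L)$, we may assume $L=1$. We first show that for every $k\ge1$ and every countable $E\subset B(\gamma,R)$,

$$\int\sup_{\eta\in E}\Delta_k(\eta,\gamma)\,d\nu^k\le C_kR^{k-1}(R+\ell(E)).\tag{2.2}$$

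The map $v_\eta=\tau_{\gamma,R}(\eta)(g_\eta-g_\gamma)$ is $3$-Lipschitz and has norm at most $2R$. Hence its $k$-th tensor power is $3k(2R)^{k-1}$-Lipschitz in $L^p(\nu^k)$. On $E$ this power has absolute value $\Delta_k(\eta,\gamma)$ and norm at most $R^k$. So (2.2) follows from Lemma 1(i).

We now prove (2.1) for $E\subset K_j$ by downward induction on $j$. The case $j=m$ is vacuous. Suppose it holds for $K_{j+1}$ with exponent $q'$. We may assume $r\le1$. Put $r_i=2^{-i}r$, and let $\Gamma_i$ be a maximal $r_i$-separated subset of $K_{j+1}$. Assign to each $\eta\in E$ a point $\gamma(\eta)$ as follows.

- If $\eta\in W_j(r)$, put $\gamma(\eta)=\theta$.
- If $\eta\in K_{j+1}$, put $\gamma(\eta)=\eta$.
- Otherwise $r_i<d(\eta,K_{j+1})\le2r_i$ for one $i\ge1$. Choose $\gamma(\eta)\in\Gamma_i$ with $d(\eta,\gamma(\eta))<3r_i$.

Take $a$ from Lemma 1(v) and put $k=2a+2$. At level $i$ there are at most $Cr_i^{-a}$ centres, and the points assigned to each lie in $W_j(r_i)$. Counting the first case as level $0$, we get from (2.2) and (1.2)

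$$\int\sup_{\eta\in E}\Delta_k(\eta,\gamma(\eta))\,d\nu^k\le C\sum_{i\ge0}r_i^{-a}\,r_i^{k-1}\,r_i^{-a}\le Cr.$$

Each $\gamma(\eta)$ equals $\theta$ or lies in $K_{j+1}\cap B(\theta,3r)$. The induction hypothesis therefore gives $\int\sup_E\Delta_{q'}(\gamma(\eta),\theta)\,d\nu^{q'}\le Cr$.

Put $q=k+q'$. Insert $|g_\eta-g_\theta|\le|g_\eta-g_{\gamma(\eta)}|+|g_{\gamma(\eta)}-g_\theta|$ into $\Delta_q(\eta,\theta)$ and expand. Each of the $2^q$ terms has at least $k$ factors of the first kind or at least $q'$ of the second. All factors are at most $1$, so one of the last two bounds applies to it. □

The use of blocks of observations in the next proof follows Perlman [10].

**Theorem 3.**

*Let $\Theta$ be $p$-stratified.*

(i) *A model satisfying (C) is consistent at every true parameter at which (E) holds.*

(ii) *If a model satisfies (H), and $\int(F/f_{\theta_0})^\beta d\pi<\infty$ for some $\beta>0$, then every near-maximizer satisfies $H^2(\hat\theta_n,\theta_0)=O(\log n/n)$ a.s.*

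**Proof.** (i) Put $g_\eta=\varphi(f_\eta)$, $h_\eta=\log(f_\eta/f_{\theta_0})$ and $G=\log^+(F/f_{\theta_0})$. Fix $\theta\ne\theta_0$. The inequality $\log x\le x-1$, strict for $x\neq1$, gives $\int h_\theta\,d\pi<0$. Choose $M>0$ such that $\bar h=\max(h_\theta,-M)$ also has negative integral. Put

$$Y_{n,r}=\sup_{\eta\in D\cap B(\theta,r)}\sum_{i\le n}h_\eta(X_i).$$

By Lemma 2, $\sup_{D\cap B(\theta,r)}\Delta_q(\eta,\theta)$ decreases to zero $\nu^q$-a.e. Since $\pi\ll\nu$, it does so a.s. at every $q$-tuple of observations with distinct indices.

Fix such an outcome and an integer $n$. Choose $\eta_k\to\theta$ in $D$ along which the sum tends to $\lim_{r\downarrow0}Y_{n,r}$ and every $g_{\eta_k}(X_i)$, $i\le n$, converges. Fewer than $q$ of these limits differ from $g_\theta(X_i)$. At the other indices $f_{\eta_k}(X_i)\to f_\theta(X_i)$. Hence

$$\lim_{r\downarrow0}Y_{n,r}\le\sum_{i\le n}\bar h(X_i)+q\Big(M+\max_{i\le n}G(X_i)\Big).$$

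As $G$ is integrable, the expected maximum is $o(n)$. So the right side has negative expectation for some $n$. Since $Y_{n,r}\le\sum_{i\le n}G(X_i)$, monotone convergence yields $r>0$ with $\mathsf EY_{n,r}<0$.

Split the observations into blocks of length $n$ and bound the last incomplete block by means of $G$. The strong law gives $\limsup_lY_{l,r}/l<0$ a.s. By (1.1) the supremum may be taken over all of $B(\theta,r)$. Finitely many such balls cover the complement of any ball about $\theta_0$.

(ii) Put $u_\eta=(f_\eta/f_{\theta_0})^{1/p}$, which is Lipschitz in $L^p(\pi)$ by (H). The moment condition and the Borel-Cantelli lemma give $c\ge1$ such that, a.s. for large $n$, we have $u_\eta(X_i)\le n^c$ for all $\eta$ and all $i\le n$. Lemma 2 applies to $g_\eta=\min(1,n^{-c}u_\eta)$ and $\nu=\pi$, with constants independent of $n$.

Put $Q=(a+1)q$ and $r_n=n^{-(c+3)Q-2}$, and let $\Gamma_n$ be a maximal $r_n$-separated subset of $\Theta$. Splitting $Q$ coordinates into $a+1$ independent groups, we get

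$$\int\sup_{\eta\in D\cap B(\gamma,r_n)}\Delta_Q(\eta,\gamma)\,d\pi^Q\le Cr_n^{a+1}.$$

Consider the event that for some $\gamma\in\Gamma_n$ and $\eta\in D\cap B(\gamma,r_n)$ we have $|g_\eta-g_\gamma|(X_i)>n^{-c-2}$ at $Q$ indices $i\le n$. By Markov's inequality its probability is at most

$$Cr_n^{-a}\,n^Q\,n^{(c+2)Q}\,r_n^{a+1}=Cn^{-2}.$$

Thus a.s. for large $n$ we have $u_\eta(X_i)\le u_\gamma(X_i)+n^{-2}$ at all but fewer than $Q$ indices. At those indices $u_\eta(X_i)\le n^{c+2}(u_\gamma(X_i)+n^{-2})$. With (1.1) this gives

$$\sup_{\eta\in B(\gamma,r_n)}R_n(\eta)^{1/p}\le n^{(c+2)Q}Z_n(\gamma),\qquad Z_n(\gamma)=\prod_{i\le n}\big(u_\gamma(X_i)+n^{-2}\big).\tag{2.3}$$

By Jensen's inequality $\int u_\gamma^{1/2}d\pi\le(1-H^2(\gamma,\theta_0))^{1/p}$. Hence $\mathsf EZ_n(\gamma)^{1/2}\le\exp(1-nH^2(\gamma,\theta_0)/p)$.

The size of $\Gamma_n$ is polynomial in $n$. So if $A$ is large, then a.s. for large $n$ the bound in (2.3) is below $1/2$ for all $\gamma\in\Gamma_n$ with $H^2(\gamma,\theta_0)>A\log n/n$. A near-maximizer has $R_n\ge1/2$, so it lies within $r_n$ of some other $\gamma\in\Gamma_n$. Finally, (H) and Hölder's inequality give $H^2(\eta,\gamma)\le\|f_\eta-f_\gamma\|_1\le C\,d(\eta,\gamma)$. □

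**Theorem 4.**

*Let $\ell(\Theta)<\infty$. Then (C) implies (S). Moreover (H) implies $\int F\,d\mu<\infty$, and hence both conclusions of Theorem 3 at every true parameter.*

**Proof.** The second statement follows from Lemma 1(i) applied to $f_\theta^{1/p}$.

For the first, let $g=\varphi(f)$ be $L$-Lipschitz. Suppose that $\lim_{r\downarrow0}\sup_{D\cap B(\theta,r)}|g_\eta-g_\theta|$ has $L^p(\nu)$-norm $2c>0$. Choose inductively radii with $r_{k+1}\le r_k/2$ and finite sets $E_k\subset B(\theta,r_k)\setminus B(\theta,4r_{k+1})$ such that $\|\max_{E_k}|g_\eta-g_\theta|\,\|_p\ge c$.

The functions $\sigma_k=\tau_{\theta,r_k}-\tau_{\theta,2r_{k+1}}$ equal $1$ on $E_k$ and are non-zero on disjoint annuli. Place $\sigma_k(\eta)(g_\eta-g_\theta)$ on the $k$-th of $l$ disjoint copies of $(S,\nu)$. By Lemma 1(iv) the resulting map is $12L$-Lipschitz. Lemma 1(i) then gives $cl^{1/p}\le12L\,\ell(\Theta)$ for every $l$, which is impossible. Hence the limit vanishes $\nu$-a.e., and (S) follows by (1.1). □

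## 3. Converse theorem

As in Bahadur's example [1], inconsistency will come from densities which are large at the observations. The main point is to extract a stratification from the impossibility of building such densities.

A *kernel* is a continuous function $g:\Theta\times[0,1]\to[0,1]$. Its *size* is the larger of $\sup_\theta\|g_\theta\|_p$ and the Lipschitz constant of $\theta\mapsto g_\theta\in L^p[0,1]$. It *catches $n$ points on $E$* if there is a non-empty finite $E'\subset E$ such that, for any $t_1,\dots,t_n\in[0,1]$, some $\theta\in E'$ has $g_\theta(t_i)=1$ for all $i$.

Let $\lambda_n(E)$ be the infimum of the sizes of such kernels. Thus $\lambda_n(\emptyset)=\infty$, and $\lambda_0(E)=0$ for $E\neq\emptyset$. For each non-degenerate closed interval $I\subset[0,1]$ fix a continuous $\chi_I$ with $1_I\le\chi_I\le1$ and $\int\chi_I\le2|I|$.

**Lemma 5.**

(i) *If $o\in E$ and $\ell(E)>L>0$, there is a kernel $u$ of size at most $4/L$, with $u_o=0$, which catches one point on $E$.*

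(ii) *If $n\ge1$ and $\lambda_n(E)>0$, then $N(E,r)\le Cr^{-np}$ for $0<r\le1$.*

**Proof.** (i) There are a contraction $\psi$ and points $x_i\in E$ such that the numbers $w_i=|\psi_i(x_i)-\psi_i(o)|$ satisfy $w=(\sum w_i^p)^{1/p}>L/2$. Discard those equal to zero. Divide $[0,1]$ into intervals $I_i$ of lengths $(w_i/w)^p$, and put

$$u_\eta=\max_i\ \min\{1,|\psi_i(\eta)-\psi_i(o)|/w_i\}\,\chi_{I_i}.$$

Then $u_{x_i}=1$ on $I_i$, and $\|u_\theta-u_\eta\|_p^p\le2w^{-p}d(\theta,\eta)^p$. Since $u_o=0$ and the diameter is at most $1$, the size is at most $4/L$.

(ii) Suppose $E$ contains $k^n$ points which are $r$-separated. Index them by the $n$-tuples of intervals from the division of $[0,1]$ into $k$ equal parts. Let $\chi_x$ be the maximum of the $\chi_I$ over the tuple of $x$. The kernel $\sum_x(1-2d(\eta,x)/r)^+\chi_x$ catches $n$ points on $E$ and has size at most $(4/r)(2n/k)^{1/p}$. Hence $k\le2n\,(4/(r\lambda_n(E)))^p$. □

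**Lemma 6.**

*If $K$ is closed and $\lambda_n(K)>0$, there are closed sets $K=K_0\supset\dots\supset K_n=\emptyset$ satisfying (1.2).*

**Proof.** We use induction on $n$. If $n=0$ then $K$ is empty. Let $n\ge1$ and fix $L>24/\lambda_n(K)$. If $\ell(K)\le L$, take $K_1=\dots=K_n=\emptyset$. Otherwise

$$\rho(x)=\inf\{r>0:\ell(K\cap B(x,r))>L\}$$

is a finite $1$-Lipschitz function on $K$. We construct a non-empty closed $K'\subset K$ such that

$$d(x,K')\le5\rho(x)\quad(x\in K),\qquad d(x,y)\ge5\max\{\rho(x),\rho(y)\}\quad(x\ne y\text{ in }K').\tag{3.1}$$

Fix $\delta>0$ and put $A_1=K$. As long as the compact set $A_i$ is non-empty, let $x_i$ minimize $\rho$ on it, and put

$$A_{i+1}=\{x\in A_i:d(x,x_i)\ge5(\rho(x)+\delta)\}.$$

The points $x_i$ are $5\delta$-separated, so the process stops. Since $\rho(x_i)$ is non-decreasing, the finite set obtained satisfies (3.1) with $\rho+\delta$ in place of $\rho$. A Hausdorff limit of these sets along a sequence $\delta\downarrow0$ serves as $K'$.

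If $x\in K$ and $d(x,K')>r$, then $\rho(x)>r/5$, so $\ell(K\cap B(x,r/5))\le L$. By Lemmas 1(ii) and 5(ii),

$$\ell(\{x\in K:d(x,K')>r\})\le(L+1)N(K,r/5)\le Cr^{-np}.$$

It remains to show that $\lambda_{n-1}(K')>0$, for then we take $K_1=K'$ and apply the induction hypothesis.

Let a kernel $g$ of size $\varepsilon$ catch $n-1$ points on a finite set $E'\subset K'$. By (3.1) there are radii $r_x>\rho(x)$, $x\in E'$, for which the balls $B(x,2r_x)$ are disjoint. Lemma 5(i) gives kernels $u^x$ of size at most $4/L$ which vanish at $x$ and catch one point on $K\cap B(x,r_x)$. Put

$$\tilde g_\eta=g_\eta+\sum_{x\in E'}\tau_{x,r_x}(\eta)(g_x-g_\eta),\qquad\tilde u_\eta=\sum_{x\in E'}\tau_{x,r_x}(\eta)u^x_\eta .$$

Each $\tilde g_\eta$ is a convex combination of values of $g$. By Lemma 1(iv), $\tilde g$ and $\tilde u$ are kernels of sizes at most $7\varepsilon$ and $24/L$.

Given $t_1,\dots,t_n$, choose $x\in E'$ with $g_x(t_i)=1$ for $i<n$. Then choose $\eta\in K\cap B(x,r_x)$ from the finite catching set of $u^x$ with $u^x_\eta(t_n)=1$. Since $\tilde g_\eta=g_x$ and $\tilde u_\eta=u^x_\eta$, the kernel $\max(\tilde g,\tilde u)$ catches $n$ points on $K$. Therefore

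$$\lambda_n(K)\le7\lambda_{n-1}(K')+24/L,$$

and the choice of $L$ gives $\lambda_{n-1}(K')>0$. □

**Lemma 7.**

*Suppose either that $\Theta$ is not $p$-stratified and $n_k=k$, or that $\ell(\Theta)=\infty$ and $n_k=1$. Then there is $\theta_*\in\Theta$ with the following property. For any numbers $\varepsilon_k>0$, $k\ge1$, there are radii $r_k\le\varepsilon_k$ decreasing to $0$, kernels $v^k$ of size at most $\varepsilon_k$, and closed sets $J_k\subset[0,1]$ of measure at least $1-2^{-k}$, such that:*

(i) *$v^k_\theta=0$ unless $\theta$ lies in $U_k=\{2r_{k+1}<d(\cdot,\theta_*)<2r_k\}$;*

(ii) *for any $n_k$ points of $J_k$ there is $\theta\in U_k$ such that $v^k_\theta=1$ at all of them.*

**Proof.** We first find $\theta_*$ with $\lambda_{n_k}(B(\theta_*,r))=0$ for all $k$ and $r$. In the second case, Lemma 1(ii) and compactness give a point about which every ball has infinite $p$-length, and Lemma 5(i) applies.

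In the first case, suppose there is no such point. Then $\Theta$ is covered by finitely many balls $B_j$ with $\lambda_{l_j}(B_j)>0$ for some integers $l_j\ge1$. Take a kernel of size less than all these numbers, and a finite set $E'$. For each $j$, some $l_j$-tuple is not caught on $E'\cap B_j$. The concatenation of these tuples is not caught on $E'$. Thus $\lambda_{\sum l_j}(\Theta)>0$, contrary to Lemma 6.

Start with $r_1=\varepsilon_1$. Given $r_k$, take a kernel $g$ of size $\delta\le\min(\varepsilon_k/12,2^{-k-1})$ which catches $n_k$ points on a finite set $E'\subset B(\theta_*,r_k)$. Put $J_k=\{g_{\theta_*}\le1/2\}$, whose complement has measure at most $2\delta$. Choose $r_{k+1}\le\min(r_k/2,\varepsilon_{k+1})$ so that $B(\theta_*,4r_{k+1})$ contains no point of $E'\setminus\{\theta_*\}$, and put

$$v^k_\eta=\big(\tau_{\theta_*,r_k}(\eta)-\tau_{\theta_*,2r_{k+1}}(\eta)\big)\min\{1,2(g_\eta-g_{\theta_*})^+\}.$$

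This kernel satisfies (i), and its size is at most $12\delta$ by Lemma 1(iv). If $g$ catches points of $J_k$ at $\theta\in E'$, then $\theta\ne\theta_*$, and $v^k_\theta=1$ at those points. □

**Theorem 8.**

*Let $\Theta$ be a compact metric space of diameter at most $1$, and let $1\le p<\infty$.*

(A) *The following are equivalent:*

1. *$\Theta$ is $p$-stratified.*
2. *Every model satisfying (C) is consistent at each true parameter at which (E) holds.*
3. *Every model of Lebesgue densities on $[0,1]^2$ which satisfies (H) and $1/2\le f_\theta\le4$ is consistent.*

*If they fail, there are a point $\theta_*$ and a model as in 3, with continuous densities, in which maximum likelihood estimators exist a.s. and converge a.s. to $\theta_*$ under every true parameter.*

(B) *The following are equivalent:*

1. *$\Theta$ has finite $p$-length.*
2. *Every model satisfying (C) satisfies (S).*
3. *Every model satisfying (H) is consistent.*

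*If they fail, there are a point $\theta_*$ and a model satisfying (H), with bounded likelihood for every sample, in which all near-maximizers converge a.s. to $\theta_*$ under every true parameter.*

**Proof.** In view of Theorems 3 and 4, only the counterexamples remain. Let $(\theta_j)_{j\ge1}$ be dense in $\Theta$ and put

$$b_\theta(s)=1+\tfrac1{10}\sum_{j\ge1}2^{-j}d(\theta,\theta_j)\cos(2\pi js),\qquad0\le s\le1.$$

These are distinct probability densities with values in $[0.9,1.1]$, and they are Lipschitz in $\theta$ for the supremum norm.

Both models have the form $f_\theta(s,t)=b_\theta(s)q_\theta(t)$ with probability densities $q_\theta$. They are therefore identifiable, and they satisfy (H) as soon as $q$ does. In both, $q_\theta(t)$ is jointly continuous for $\theta\ne\theta_*$ and lower semicontinuous at $\theta_*$, so (1.1) holds. Write $X_i=(s_i,t_i)$. By the Borel-Cantelli lemma, a.s. each $t_i$ belongs to all but finitely many of the sets $J_k$ of Lemma 7.

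(A) Let $T\ge1$ and $0<\varepsilon\le1$. Apply the first case of Lemma 7 with $\varepsilon_k=\varepsilon2^{-k}/(2T)$, and put

$$V_\theta=T\sum_{k\ge1}(1+1/k)v^k_\theta,\qquad q_\theta=\frac{1+V_\theta}{1+\int V_\theta}.$$

The map $V$ is $\varepsilon$-Lipschitz in $L^p$. It vanishes off the disjoint sets $U_k$, and $\|V_\theta\|_p\le\varepsilon2^{-k}$ on $U_k$. Hence $(1+\varepsilon)^{-1}\le q_\theta\le1+2T$, the map $q$ is $3\varepsilon$-Lipschitz, and $q$ satisfies (H) with constant $6\varepsilon$.

Almost surely, for each $n$ and all large $k$ there is $\theta\in U_k$ with

$$q_\theta(t_i)\ge\frac{1+T+T/k}{1+\varepsilon2^{-k}}>1+T\qquad(i\le n).\tag{3.2}$$

On the other hand, $V$ is jointly continuous on the compact set $\{d(\theta,\theta_*)\ge r\}\times[0,1]$, so the uniform strong law holds there. Since $\log q_\theta\le V_\theta$ and $\int V_\theta q_{\theta_0}\le(1+2T)\varepsilon$, we obtain

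$$\limsup_{n\to\infty}\ \sup_{d(\theta,\theta_*)\ge r}\frac1n\sum_{i\le n}\log q_\theta(t_i)\le(1+2T)\varepsilon\quad\text{a.s.}$$

Together with (3.2), this shows that all near-maximizers converge a.s. to $\theta_*$ provided

$$\log(1+T)>\log(\sup b/\inf b)+(1+2T)\varepsilon.\tag{3.3}$$

Take $T=1$ and $\varepsilon=1/10$. Then (3.3) holds and $1/2\le f_\theta\le4$.

To see that the maximum is attained, note that the upper limit of the likelihood as $\theta\to\theta_*$, and its value at $\theta_*$, are at most $2^n\prod_i b_{\theta_*}(s_i)$. At the points in (3.2) the likelihood is at least

$$\big((2+1/k)(1-C2^{-k})\big)^n\prod_ib_{\theta_*}(s_i),$$

which is strictly larger for large $k$. The supremum can thus be taken over a compact set avoiding $\theta_*$, where the likelihood is continuous.

(B) Apply the second case of Lemma 7 with $\varepsilon_k=2^{-k}/k$. For $0<t\le1$ put $w(t)=\exp(t^{-2})$ and

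$$V_\theta=\sum_{k\ge1}\min(w,k)\,v^k_\theta,\qquad q_\theta=\frac{(1+V_\theta)^p}{\|1+V_\theta\|_p^p}.$$

The map $V$ is $1$-Lipschitz in $L^p$, and $\|V_\theta\|_p\le2^{-k}$ on $U_k$. Hence $q$ satisfies (H), and $2^{-p}\le q_\theta\le(1+w)^p$. In particular every likelihood is bounded.

By Lemma 7(ii), $\limsup_{\theta\to\theta_*}q_\theta(t)=(1+w(t))^p$ for almost every $t$, whereas $q_{\theta_*}=1$. So (S) fails for every control measure dominating the model.

It also follows that the supremum of the log-likelihood is at least $\max_{i\le n}t_i^{-2}-Cn$. The probability that $\min_{i\le n}t_i>n^{-2/3}$ is at most $\exp(-2^{-p}n^{1/3})$. The supremum therefore exceeds $n^{4/3}-Cn$ a.s. for large $n$. On $\{d(\theta,\theta_*)\ge r\}$ the densities are uniformly bounded, so the log-likelihood there is $O(n)$. Hence all near-maximizers converge to $\theta_*$. □

The counterexample in (A) can be placed arbitrarily close to a given Hellinger geometry.

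**Corollary 9.**

*Let $(b_\theta)$ be a model of probability densities lying between two positive constants, and let $d$ be its own Hellinger distance. Suppose $\Theta$ is not $2$-stratified, and let $\delta>0$. Then an independent observation can be adjoined so that the densities still lie between two positive constants, the Hellinger distances lie between $d$ and $(1+\delta)d$, and all near-maximizers converge a.s. to one point under every true parameter.*

**Proof.** Use $b_\theta(s)q_\theta(t)$ with $q$ as in (A). Choose $T$ large and then $\varepsilon$ small, so that (3.3) holds and $6\varepsilon\le\delta$. Separability is preserved because $q$ is positive, bounded and lower semicontinuous in $\theta$. Hellinger affinities multiply, so $d^2\le H^2\le d^2+(6\varepsilon d)^2$. □

## 4. Dimension criteria and examples

Let $\dim_B\Theta$ be the upper box dimension. Define the *stratified dimension* $\dim_S\Theta$ as the infimum of those $s\ge0$ for which there are closed sets $\Theta=K_0\supset\dots\supset K_m=\emptyset$ and constants $C,a$ with

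$$N(W_j(r),\delta)\le Cr^{-a}\delta^{-s}\qquad(0<r,\delta\le1,\ 0\le j<m).$$

Let $\Lambda(E)$ be the supremum, over finite subsets of $E$, of the length of the shortest path visiting all their points.

**Proposition 10.**

(i) *The conditions of Theorem 8(B) hold if $\dim_B\Theta<p$ and fail if $\dim_B\Theta>p$.*

(ii) *The conditions of Theorem 8(A) hold if $\dim_S\Theta<p$ and fail if $\dim_S\Theta>p$.*

(iii) *If $p>1$ and the Hausdorff measure $\mathcal H^p(\Theta)$ is positive, then all of them fail.*

(iv) $\Lambda(E)/8\le\ell_1(E)\le\Lambda(E)$.

**Proof.** Statements (i) and (ii) follow from Lemma 1(iii), applied to $\Theta$ and to the sets $W_j(r)$.

(iii) A $p$-stratified space is a countable union of compact sets of finite $p$-length. It therefore suffices to show that $\ell(E)=\infty$ when $E$ is compact and $\mathcal H^p(E)>0$. By Frostman's lemma [9, Ch. 8], $E$ carries a probability measure $\mathsf m$ with $\mathsf m(B(\theta,r))\le Cr^p$ for all $\theta$ and $r$.

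Put $G(r)=\log\log(e/r)$ and $g_\theta(x)=\min\{T,G(d(x,\theta))\}$. The function $|G'(r)|=1/(r\log(e/r))$ decreases on $(0,1]$. Hence

$$|g_\theta(x)-g_\eta(x)|\le d(\theta,\eta)\big(|G'(d(x,\theta))|+|G'(d(x,\eta))|\big).$$

Summing over dyadic annuli gives $\int|G'(d(x,\theta))|^p\,\mathsf m(dx)\le C\sum_{j\ge1}j^{-p}<\infty$. So $g$ is Lipschitz in $L^p(\mathsf m)$ and has bounded norm, uniformly in $T$. Its supremum over a countable dense subset of $E$ equals $T$ on $E$. Apply Lemma 1(i) and let $T\to\infty$.

(iv) The upper bound follows by summing the increments of a contraction along a path. The lower bound uses the moats of combinatorial optimization, see [4].

Let $E'\subset E$ be finite and $o\in E'$. Let $\mathcal C_t$ consist of the components, not containing $o$, of the graph on $E'$ which joins points at distance less than $2t$. For non-empty $A\subset E'\setminus\{o\}$ let $\psi_A(\eta)$ be the Lebesgue measure of $\{t>0:A\in\mathcal C_t,\ d(\eta,A)<t\}$.

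Let $x$ be a point of $E'$ nearest to $\eta$. If $A\in\mathcal C_t$ and $d(\eta,A)<t\le d(\theta,A)$, then $x\in A$ and $d(\eta,x)<t\le d(\eta,x)+d(\eta,\theta)$. Hence $\sum_A(\psi_A(\eta)-\psi_A(\theta))^+\le d(\eta,\theta)$, and $\psi/2$ is a contraction for $p=1$.

We have $\psi_A(o)=0$ and $\sum_A\max_{E'}\psi_A=\int_0^\infty|\mathcal C_t|\,dt$. This integral is half the length of a minimal spanning tree of $E'$. The shortest path is at most twice as long as that tree. □

For $p>1$ at the critical dimension, Theorem 8 still decides the question, but we have no general formula for $\ell_p$ simpler than its definition.

**Example 11.** Give $[0,1]^k$ a multiple of the metric $|\theta-\eta|^\alpha$, where $0<\alpha\le1$, and let $p>1$. By Proposition 10(i) and (iii), condition (H) forces consistency if and only if $\alpha p>k$. So the exponent in [7] cannot be lowered, even to its critical value and even for densities between $1/2$ and $4$. In particular there is a Hellinger-Lipschitz two-parameter model, with such densities, whose maximum likelihood estimator converges to the same point under every parameter.

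**Example 12.** Let $\Theta=\{0,1,2,\dots\}$ with $d(i,j)=a_i+a_j$ for $i\ne j$, where $a_0=0$ and $a_j=\frac12j^{-\beta}$ for some $\beta>0$. Taking $K_1=\{0\}$ gives $\dim_S\Theta=0$, while $\dim_B\Theta=1/\beta$. For $\beta<1/p$, conditions (C) and (E) thus force consistency although (C) does not force (S).

For $\beta=1/2$ this space has covering numbers of the same order as the unit square. Yet it is $2$-stratified and the square is not. Hence no condition on the order of the Hellinger covering numbers of $\Theta$ can replace stratification.

For a concrete model with $\beta=1/2$ and $p=2$, take $f_0=1$ and $f_j$ proportional to $1+1_{A_j}$, where the $A_j$ are independent sets of probability $1/(2j)$, as in [3]. Any partition of the indices into finitely many classes has a class with $\sum1/j=\infty$, and the corresponding $A_j$ cover almost every point infinitely often. So (S) fails and the bracketing numbers are infinite at small scales. Theorem 3(ii) nevertheless applies.
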